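\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{assu}{Assumption}[section]
\newcommand{\X}{\mathbf{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\begin{center}
\Large{Designs with Simultaneously Optimal Nominal and Numeric Accuracy for Every Stationary Gaussian Process on a Compact Abelian Group}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A design for Gaussian process emulation should make the prediction variance small and keep the covariance matrix far from singular. The two aims are known to oppose each other. It is shown that for every stationary kernel on a torus, a factorial input space, or any other compact abelian group, one design achieves both. With at most $n$ runs, its maximal prediction variance is within a constant factor of the best possible with $(1-\epsilon)n$ runs, and its smallest eigenvalue is within a constant factor of the best possible with $(1+\epsilon)n$ runs. The constants are explicit and depend only on $\epsilon$, not on the kernel or the dimension. For general non-stationary kernels, a loss of order $n$ is unavoidable. A pointwise condition removes this loss and covers Mat\'ern, product Mat\'ern, and composite models on the cube. On these designs the total error, including parameter estimation and floating point error, is of optimal order.
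\end{abstract}

\section{Background}\label{background}

A Gaussian process emulator of a deterministic simulation is obtained by solving a linear system in the covariance matrix of the runs. The design therefore has two tasks. It should leave little prediction variance anywhere in the input space, and it should keep the smallest eigenvalue of this matrix large. Schaback \cite{schaback} observed that the tasks compete, because the smallest eigenvalue cannot exceed the variance of one run given the others. Haaland, Wang, and Maheshwari \cite{hwm}, extending \cite{hq}, split the emulation error into \emph{nominal}, \emph{numeric}, and \emph{parameter estimation} parts. They controlled these through fill and separation distances and argued that the competition is mild. Their results are upper bounds on the errors. They leave open whether one design can come close to both the best nominal and the best numeric accuracy.

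The answer is known to be yes when the kernel generates an isotropic Sobolev space. Evenly spread designs then have optimal order for both criteria, with constants depending on the kernel and the dimension \cite{schaback,wendland,wsh}. Distances do not suffice in general. For the product Mat\'ern kernel with smoothness $\nu$, a regular grid of $n$ runs in $d$ dimensions leaves a variance of order $n^{-2\nu/d}$, while $n^{-2\nu}$ is attainable up to logarithms.

For general kernels, the two criteria have been optimized separately. Sharp nominal bounds come from the theory of sampling recovery \cite{dku,kpuu,cdku,nu}, and large smallest eigenvalues come from restricted invertibility \cite{bt,ss}. The resulting designs cannot simply be merged, since the first criterion improves when runs are added and the second when runs are removed. Maximizing a determinant, as in rank-revealing factorizations \cite{ge,dgty}, controls both, but the guarantee loses a power of $n$.

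Here, we show that under stationarity both criteria are met by one design, up to constants which do not depend on the kernel or the dimension. We also show that this fails without stationarity, and give a condition under which it is restored. We are not aware of an earlier simultaneous bound with constants independent of the kernel and the number of runs, or of one with optimal order for product Mat\'ern kernels. The proofs build on the method of interlacing polynomials of Marcus, Spielman, and Srivastava \cite{mss}.

\section{Preliminaries}\label{preliminaries}

Let $\Omega$ be a compact metric space, $\pi$ a probability measure with support $\Omega$, and $\|\cdot\|$ the norm of $L_2(\pi)$. Throughout, $f\sim{\rm GP}(0,\Psi)$, where $\Psi$ is continuous and strictly positive definite, and $\sigma^2=\max_x\Psi(x,x)$. Let $\HH$ be the reproducing kernel Hilbert space (RKHS) of $\Psi$, let $v_x=\Psi(\cdot,x)$, and let $\CC=\int v_xv_x^*\dd\pi(x)$ be the covariance operator on $\HH$. Then $\langle g,\CC g\rangle_\HH=\|g\|^2$. The eigenvalues of $\CC$ are $\lambda_1\ge\lambda_2\ge\cdots$, with tail sums
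\[
T_m=\sum_{j>m}\lambda_j .
\]
The positive semidefinite order, for matrices, operators, or kernels, is written $\preceq$. The principal submatrix of $A$ indexed by $S$ is $A[S]$. If $\Omega$ is finite, all sample sizes are taken to be at most $|\Omega|$.

A \emph{design} is a finite set $\X\subset\Omega$. The nominal emulator is $\hat f(x)=\Psi(x,\X)\Psi(\X,\X)^{-1}f(\X)$. Its mean squared prediction error (MSPE) at $x$ is the squared distance from $v_x$ to the span of $\{v_u:u\in\X\}$, so that
\begin{equation}\label{mspe}
{\rm MSPE}(x)=\sup\{g(x)^2:\ \|g\|_\HH\le1,\ g=0\text{ on }\X\}.
\end{equation}
As in \cite{hwm}, the nominal and numeric criteria are
\[
M(\X)=\max_{x\in\Omega}{\rm MSPE}(x),\qquad \Lambda(\X)=\lambda_{\min}(\Psi(\X,\X)),
\]
with $\Lambda(\emptyset)=\infty$. Let $M_n$ be the infimum of $M(\X)$, and $\Lambda_n$ the supremum of $\Lambda(\X)$, over designs with $n$ runs.

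Two consequences of Ky Fan's principle provide benchmarks. First, the integrated MSPE of an $m$ run design is $\tr\CC-\tr\Pi\CC$ for a projection $\Pi$ of rank $m$. It is therefore at least $T_m$, and
\begin{equation}\label{benchM}
M_m\ge T_m .
\end{equation}
Second, if a $k\times k$ matrix has the form $K=K'+K''$ with $K',K''\succeq0$ and ${\rm rank}\,K'\le m<k$, then
\begin{equation}\label{kyfan}
\text{the $k-m$ smallest eigenvalues of $K$ sum to at most $\tr K''$.}
\end{equation}
The designs in our two main theorems also satisfy a \emph{sampling inequality},
\begin{equation}\label{sampling}
\ell\,\|g\|^2\le\sum_{x\in\X}g(x)^2+\tau\|g\|_\HH^2\qquad\text{for all }g\in\HH ,
\end{equation}
for suitable $\ell,\tau>0$.

Section \ref{joint} treats the nominal and numeric criteria together, first with and then without stationarity. Section \ref{total} uses (\ref{sampling}) to add parameter estimation and floating point error. Section \ref{discussion} discusses the scope of the results. Proofs are collected in the appendices.

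\section{Nominal and Numeric Error}\label{joint}

\subsection{Stationary Model}\label{stationary}

Suppose $\Omega$ is a compact abelian group, $\pi$ is its uniform distribution, and $\Psi(u,v)$ depends only on $u-v$. This covers periodic inputs in any dimension, two-level and categorical factors, and mixtures of these. No smoothness, isotropy, or product structure is assumed. Here,
\[
\Psi(u,v)=\sum_j\lambda_j\chi_j(u)\overline{\chi_j(v)},
\]
where the $\chi_j$ are characters, so they are orthonormal and $|\chi_j|=1$. Splitting this sum after $m$ terms and applying (\ref{kyfan}) gives the numeric benchmark
\begin{equation}\label{benchL}
\Lambda_k\le\frac{T_m}{1-m/k},\qquad m<k.
\end{equation}
Our main result is that one design nearly attains both (\ref{benchM}) and (\ref{benchL}). Its proof is given in Appendix \ref{proofMain}.

\begin{thm}\label{main}
In the Stationary Model, let $0\le m<n$ be integers and $\eta=1-\sqrt{m/n}$. There is a design $\X$ with at most $n$ runs such that
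\[
M(\X)\le\frac{15}{\eta^3}\,T_m\qquad\text{and}\qquad\Lambda(\X)\ge\frac{\eta^2}{20}\,T_{n-1},
\]
and (\ref{sampling}) holds with $\ell=\eta^2n/9$ and $\tau=9T_m/\eta$. In particular, for every $k>n$,
\[
M(\X)\le\frac{15}{\eta^3}\,M_m\qquad\text{and}\qquad\Lambda(\X)\ge\frac{\eta^2}{20}\Big(1-\frac nk\Big)\Lambda_k .
\]
\end{thm}

Both $m/n$ and $k/n$ may be as close to one as desired. For a concrete case, take $n=4m$ and $k=2n$. Then for every kernel, in every dimension,
\[
M(\X)\le120\,M_{n/4},\qquad\Lambda(\X)\ge\Lambda_{2n}/160 .
\]
If $T_{n/4}/T_n$ is bounded, as it is when $T_n$ is regularly varying, then $M(\X)\asymp M_n$ and $\Lambda(\X)\gtrsim\Lambda_n$. In that case $M(\X)\lesssim\Lambda(\X)$ as well, which reverses Schaback's inequality up to a constant.

Theorem \ref{main} is a special case of the following statement, which displays the trade-off between the two criteria.

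\begin{prop}\label{tradeoff}
In the Stationary Model, suppose $\ell,b,\tau>0$ and
\begin{equation}\label{condition}
\sqrt{m+nT_m/\tau}+\sqrt\ell+\sqrt b<\sqrt n .
\end{equation}
Then some design with at most $n$ runs satisfies (\ref{sampling}) and $\Lambda(\X)\ge bT_{n-1}/(2n)$.
\end{prop}

To interpret (\ref{condition}), ignore the tail term and take $m<r<n$. The method of \cite{bss} selects $r$ points which sample $m$ given characters with constant $\ell=(\sqrt r-\sqrt m)^2$. The method of \cite{ss} selects $r$ other points at which the Gram matrix of $n$ given characters has smallest eigenvalue at least $b=(\sqrt n-\sqrt r)^2$. These pairs $(\ell,b)$ form the boundary of the region (\ref{condition}). In this sense, asking one design to do both jobs costs nothing.

\subsection{Non-Stationary Model}\label{nonstationary}

For arbitrary kernels the competition is severe. If a factor $A$ is conceded on the nominal criterion, then a factor of order $n/A$ is lost on the numeric criterion in the worst case. Part (a) below is a determinant maximization argument of the kind used in \cite{ge,nu}, and is included to show that part (b) is sharp. The proof is given in Appendix \ref{proofGeneral}.

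\begin{prop}\label{general}
Let $n\ge1$ and $A\ge4$.
\begin{itemize}
\item[(a)] Every kernel has a design with at most $2n$ runs such that $M(\X)\le AM_n$ and $\Lambda(\X)\ge A\Lambda_{2n}/(4n)$.
\item[(b)] For every $n'>n$, there is a kernel with unit variance on a finite set such that, whenever $n<k,k'\le n'$, every design of any size has $M(\X)>AM_k$ or $\Lambda(\X)\le4A\Lambda_{k'}/n$.
\end{itemize}
\end{prop}

In the example behind (b), one region of the input space has no fine-scale variation. This is excluded by a condition on the function
\[
\rho_t(x)=\langle v_x,(\CC+tI)^{-1}v_x\rangle_\HH=\sup_{g\ne0}\frac{g(x)^2}{\|g\|^2+t\|g\|_\HH^2},\qquad t>0 .
\]
Its integral is the effective dimension $D(t)=\sum_j\lambda_j/(\lambda_j+t)$. So $\rho_t$ may be read as the density, relative to $\pi$, of the degrees of freedom visible at resolution $t$. The next theorem asks that this density grow by a fixed factor, everywhere, between two resolutions. Its proof is given in Appendix \ref{proofLocal}.

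\begin{thm}\label{local}
Let $c=2^{-42}$. Suppose $N\ge1$ and $s,t>0$ satisfy
\[
\rho_t(x)\le2^{-23}N\qquad\text{and}\qquad\rho_s(x)\ge N\qquad\text{for all }x\in\Omega .
\]
Then there is a design with at most $2^{17}N$ runs such that
\[
{\rm MSPE}(x)\le t\rho_t(x)/c\quad\text{for all }x\in\Omega,\qquad\Lambda(\X)\ge cNs,
\]
and (\ref{sampling}) holds with $\ell=cN$ and $\tau=Nt$.
\end{thm}

The measure $\pi$ is free here and plays the part of a design density. It is best chosen to make $\rho_t$ nearly constant. Call $\Psi$ \emph{$L$-level} if $\max_x\rho_t(x)\le L\min_x\rho_t(x)$ for all $t>0$. Invariant kernels on spheres, for example, are $1$-level under the uniform distribution. The following consequences are proved in Appendix \ref{proofLevel}.

\begin{coro}\label{level}
Let $\Omega$ be infinite.
\begin{itemize}
\item[(a)] If $\Psi$ is $L$-level, then $\Lambda_{4m}\le4LT_m$ for all $m\ge1$. Further, there is an integer $C$, depending only on $L$, such that for every $m\ge1$ some design with at most $Cm$ runs has $M(\X)\le CT_m$ and $\Lambda(\X)\ge T_{Cm}/C$.
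\item[(b)] On $[0,1]^d$ with $\pi$ uniform, Mat\'ern and product Mat\'ern kernels are $L$-level for some finite $L$. So is the composite kernel $\sum_{i=1}^2\omega_i(u)\omega_i(v)\Psi_i(u,v)$ of \cite{ba,hwm}, if $\omega_1,\omega_2$ are smooth with $\omega_1^2+\omega_2^2=1$, and $\Psi_1,\Psi_2$ are both Mat\'ern or both product Mat\'ern with a common smoothness.
\item[(c)] For the product Mat\'ern kernel with smoothness $\nu$ on $[0,1]^d$, let
\[
e_n=n^{-2\nu}(\log n)^{(d-1)(2\nu+1)},\qquad n\ge2 .
\]
Every $n$ run design has $M(\X)\gtrsim e_n$ and $\Lambda(\X)\lesssim e_n$. Some design with at most $n$ runs has $M(\X)\lesssim e_n$ and $\Lambda(\X)\gtrsim e_n$.
\end{itemize}
\end{coro}

\section{Parameter Estimation and Total Error}\label{total}

In practice, the emulator is built from an estimated kernel $\hat\Psi$ in floating point arithmetic. Write $y=f(\X)$, $\hat K=\hat\Psi(\X,\X)$, and $\hat k(x)=\hat\Psi(\X,x)$. The second part of the assumption below is the model of rounding used in \cite{hwm}.

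\begin{assu}\label{assumption}
For a constant $a\ge1$, some positive multiple of $\hat\Psi$ lies between $\Psi$ and $a\Psi$ in the order $\preceq$. The computed emulator is $\tilde f(x)=\tilde k(x)'\tilde K^{-1}\tilde y$, where
\[
\|\tilde K-\hat K\|_2\le\delta\|\hat K\|_2,\quad\|\tilde y-y\|_2\le\delta\|y\|_2,\quad\|\tilde k(x)-\hat k(x)\|_2\le\delta\|\hat k(x)\|_2 .
\]
\end{assu}

The first part holds for Mat\'ern and product Mat\'ern kernels of known smoothness whose ranges are estimated within a compact subset of $(0,\infty)$, since the ratios of spectral densities are then bounded. Otherwise, $\hat\Psi$ may depend on the data in any measurable way. In particular, it may come from an inexact maximization of the likelihood. The next theorem is proved in Appendix \ref{proofTotal}.

\begin{thm}\label{totalThm}
Let $\X$ have at most $n$ runs, satisfy (\ref{sampling}) with $\ell\le n$, and have $\Lambda(\X)\ge\beta$ with $0<\beta\le\tau$. If Assumption \ref{assumption} holds and $r=\delta an\sigma^2/\beta\le1/2$, then
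\[
\big(\E\|f-\tilde f\|^2\big)^{1/2}\le\underbrace{\sqrt{M(\X)}}_{\rm nominal}+\underbrace{9r\sqrt{an\tau/\ell}}_{\rm numeric}+\underbrace{\tfrac12(a-1)\sqrt{n\tau/\ell}}_{\rm parameter}.
\]
\end{thm}

For the design of Theorem \ref{main} with $n=4m$, this becomes
\[
\big(\E\|f-\tilde f\|^2\big)^{1/2}\le\big(11+230\,r\sqrt a+13(a-1)\big)\sqrt{T_m},\qquad r=80\,\delta an\sigma^2/T_n\le1/2 .
\]
No emulator based on an $m$ run design has error below $\sqrt{T_m}$, even with known parameters and exact arithmetic. The restriction on $\delta$ is also natural. If $\Psi\ge c_0>0$ pointwise, then by (\ref{benchL}) every $k$ run design, with $k$ even, has condition number at least $c_0k/(2T_{k/2})$. The same bound holds for the designs of Corollary \ref{level}(a), with constants depending on $L$.

A regression mean $h(x)'\gamma$ whose components lie in $\HH$ adds little. In exact arithmetic, replacing $\gamma$ by an estimate $\hat\gamma$ changes the emulator by the interpolation residual of $g=h'(\hat\gamma-\gamma)$. This residual vanishes on $\X$ and has RKHS norm at most $\sqrt a\|g\|_\HH$. By (\ref{sampling}), its $L_2$ norm is at most $\sqrt{a\tau/\ell}\,\|g\|_\HH$. For bounded $\|g\|_\HH$, this is smaller than the scale $\sqrt{n\tau/\ell}$ by a factor of order $\sqrt n$.

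\section{Discussion}\label{discussion}

The principle proposed in \cite{hwm}, that nominal and numeric accuracy can be had together, holds in a strong form under stationarity. It needs no distance on the input space and no assumption on the spectrum, and one sequence $T_n$ governs all three sources of error. The principle is false for arbitrary non-stationary kernels. It holds again when the local degrees of freedom keep growing at every input.

Several limitations remain. Theorems \ref{main} and \ref{local} assert existence, and their proofs do not give an efficient algorithm. The constants in Theorem \ref{local} are far too large for practical use, and we do not know whether the powers of $\eta$ in Theorem \ref{main} are best possible. A stationary kernel on $\mathbb{R}^d$ restricted to a cube is not an instance of the Stationary Model, because of the boundary. Such a kernel is covered when it meets the condition of Theorem \ref{local}, and we have not determined whether the conclusion holds for all of them. Finally, the design depends on the kernel, and Assumption \ref{assumption} does not allow the smoothness to be estimated.

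\appendix

\section{Real Stable Polynomials}\label{stable}

A polynomial with real coefficients is \emph{real stable} if it is identically zero, or if it has no zero with all variables in the open upper half-plane. In one variable, this means that its roots are real. A real point $z$ is \emph{above the roots} of $P$ if $P(z+t)>0$ for all vectors $t\ge0$. Write $\Phi^i_P=\partial_iP/P$. We use the following standard facts \cite{wagner,mss}.
\begin{itemize}
\item[(F1)] If $B$ is Hermitian and $A_i\succeq0$, then $\det(B+\sum z_iA_i)$ is real stable. Real stability is preserved by products, real shifts, identification of variables, substitution of real values, and the operators $c_0+\sum c_i\partial_i$ with all $c_i\ge0$.
\item[(F2)] If $R_{00}+R_{10}y+R_{01}t+R_{11}yt$ is real stable, then $R_{10}R_{01}\ge R_{00}R_{11}$.
\item[(F3)] For independent, finitely supported random vectors $r_l$,
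\[
\E\det\Big(B+\sum_lr_lr_l^*\Big)=\prod_l(1+\partial_{w_l})\det\Big(B+\sum_lw_l\,\E r_lr_l^*\Big)\Big|_{w=0}.
\]
\item[(F4)] Above the roots of a real stable $P$, each $\Phi_P^i$ is non-negative and is non-increasing in every coordinate.
\end{itemize}

\begin{lemma}\label{segment}
If a real stable $P$ is positive on a segment, and one endpoint is above the roots, then the whole segment is above the roots.
\end{lemma}
\begin{proof}
Let $z$ be above the roots and $t\ge0$. By (F4), $P(z+t)\ge P(z)$. This inequality passes to limits, so the points of the segment which are above the roots form a closed set. Next, the roots of $h\mapsto P(z+t+he_i)$ are negative, with modulus at least $1/\Phi^i_P(z+t)\ge1/\Phi^i_P(z)$. So $z-he_i$ is above the roots for small $h>0$. Repeating this for each coordinate shows that the set is also open.
\end{proof}

The next lemma is the selection step of \cite{mss}, in a form which allows unequal degrees.

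\begin{lemma}\label{choice}
Let $p_1,p_2$ be univariate polynomials which are positive for large arguments, and whose non-negative combinations have only real roots. If $p_1+p_2>0$ on $[0,\infty)$, then one of $p_1,p_2$ is positive on $[0,\infty)$.
\end{lemma}
\begin{proof}
Otherwise, label the polynomials so that their largest roots satisfy $r_1\ge r_2\ge0$. Then $p_1(r_2)>0$, so $r_1>r_2$. For $c\in[0,1]$, the polynomial $p_1+cp_2$ is positive at $r_2$ and at $r_1+1$. It therefore has no zero on the circle with diameter $[r_2,r_1+1]$, and the number of zeros inside does not depend on $c$. This number is positive at $c=0$ and zero at $c=1$, a contradiction.
\end{proof}

\section{Proofs of Proposition \ref{tradeoff} and Theorem \ref{main}}\label{proofMain}

Each criterion is encoded by a determinant, and the product of the two is summed over a Poisson design. Stability and translation invariance give a quadratic inequality for a logarithmic derivative of the sum. This inequality keeps the sum from vanishing, and Lemma \ref{choice} then extracts a design.

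\paragraph{Step 1: The two determinants.}
Put $\mu=m+nT_m/\tau>0$ and $\theta=\sqrt{\ell/b}$. Fix a number $p$ of eigenvalues to retain. In this appendix, let
\[
v_x=\big(\sqrt{\lambda_j}\,\overline{\chi_j(x)}\big)_{j\le p},\qquad C=\int v_xv_x^*\dd\pi(x)=\diag(\lambda_1,\ldots,\lambda_p).
\]
For a list $S=(x_1,\ldots,x_r)$ of points, let $A_S=\sum_iv_{x_i}v_{x_i}^*$.

Let $\beta_0=T_{n-1}/(2n)$. There are disjoint finite index sets $J_1,\ldots,J_n$ with $\sum_{j\in J_l}\lambda_j\ge\beta_0$ for each $l$. Indeed, if $\lambda_n\ge\beta_0$, take singletons. If not, the terms $\lambda_n,\lambda_{n+1},\ldots$ are all below $\beta_0$ and sum to $2n\beta_0$, so $n$ consecutive blocks with sums in $[\beta_0,2\beta_0)$ can be cut from them. Independently for each $l$, draw $j_l\in J_l$ with probability proportional to $\lambda_j$. Define the random kernel $G(u,v)=\sum_l\chi_{j_l}(u)\overline{\chi_{j_l}(v)}$. Then
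\begin{equation}\label{Gfacts}
G(x,x)=n,\qquad\int G(u,x)G(x,v)\dd\pi(x)=G(u,v),\qquad\Psi\succeq\beta_0\,\E G,
\end{equation}
and $G$ has rank $n$. Treating $\tau$ as a variable for the moment, set
\[
U_S=\tau I+\zeta C+A_S,\qquad V_S=zI+G(S,S),\qquad D_S=\det U_S\det V_S,
\]
\[
Q(\tau,\zeta,z)=\sum_{r\ge0}\frac{\theta^r}{r!}\int_{\Omega^r}\E D_S\dd\pi^r(S).
\]
We have $|\det V_S|\le(n+|z|)^r$, and $\det U_S$ grows polynomially in $r$. So the series converges locally uniformly on $\mathbb{C}^3$.

\paragraph{Step 2: Stable approximations.}
Choose points $u_1,u_2,\ldots$ whose empirical distributions converge weakly to $\pi$. Identify a set $S\subseteq\{1,\ldots,N\}$ with the list $(u_i)_{i\in S}$, and let
\[
Q_N(\tau,\zeta,z)=\sum_{S\subseteq\{1,\ldots,N\}}(\theta/N)^{|S|}\,\E D_S .
\]
By dominated convergence, $Q_N\to Q$ locally uniformly, together with all derivatives. Let $G_N$ be the matrix of $G$ on $u_1,\ldots,u_N$. By (F1) and (F3), the polynomial
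\[
F=\det\Big(\tau I+\zeta C+\sum_{i\le N}y_iv_{u_i}v_{u_i}^*\Big)\,\E\det\big(zI+\diag(t)+G_N\big)
\]
is real stable in $(\tau,\zeta,z,y,t)$. At $y_i=t_i=0$, the operator $1+\partial_{y_i}$ includes $u_i$ in both determinants, and $\partial_{t_i}$ omits it from both. Hence
\begin{equation}\label{operator}
Q_N=\prod_{i\le N}\Big(\frac\theta N(1+\partial_{y_i})+\partial_{t_i}\Big)F\,\Big|_{y=t=0},
\end{equation}
and $Q_N$ is real stable. The point $(\tau,0,0)$ is above its roots, since on that orthant every $D_S\ge0$ and $D_\emptyset>0$.

\paragraph{Step 3: Identities along a segment.}
Our aim is to show that $Q(\tau,-\varepsilon\ell,-\varepsilon b)>0$ for all $\varepsilon\in[0,1]$. This holds at $\varepsilon=0$. Consider any $\varepsilon\le1$ such that it holds on all of $[0,\varepsilon]$, and take $\zeta=-\varepsilon\ell$ and $z=-\varepsilon b$. For a function $Y$ of $S$ and $G$, define the signed average
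\[
\langle Y\rangle=\frac1Q\sum_{r\ge0}\frac{\theta^r}{r!}\int_{\Omega^r}\E(D_SY)\dd\pi^r(S).
\]
For $x\in\Omega$, let
\[
a_S(x)=v_x^*U_S^{-1}v_x,\qquad s_S(x)=n-\varepsilon b-G(x,S)V_S^{-1}G(S,x).
\]
Appending $x$ to $S$ multiplies $\det U_S$ by $1+a_S(x)$ and $\det V_S$ by $s_S(x)$. In every average below, $D_SY$ is a polynomial in the matrix entries, and it is defined in this way when $U_S$ or $V_S$ is singular.

A common translation of all points leaves $V_S$ unchanged and conjugates $U_S$ by a diagonal unitary matrix. Therefore
\[
\phi=\langle a_S(x)\rangle,\qquad\psi=\langle s_S(x)\rangle,\qquad\kappa=\theta\langle a_S(x)s_S(x)\rangle
\]
\emph{do not depend on $x$}. This is the essential use of stationarity.

Write $S_i$ for $S$ with $x_i$ deleted, and abbreviate $a_i=a_{S_i}(x_i)$ and $s_i=s_{S_i}(x_i)$. The matrix determinant lemma and Cramer's rule give
\begin{gather*}
D_S\tr(A_SU_S^{-1})=\sum_iD_{S_i}a_is_i,\qquad D_S\tr V_S^{-1}=\sum_iD_{S_i}(1+a_i),\\
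D_S\,|S|=\sum_iD_{S_i}(1+a_i)s_i .
\end{gather*}
Integrate these and shift the index $r$ by one. Together with $\int a_S\dd\pi=\tr CU_S^{-1}$, this yields
\begin{equation}\label{identities}
\begin{gathered}
\langle\tr A_SU_S^{-1}\rangle=\kappa,\qquad\langle\tr V_S^{-1}\rangle=\theta(1+\phi),\\
\langle|S|\rangle=\theta\psi+\kappa,\qquad\langle\tr CU_S^{-1}\rangle=\phi .
\end{gathered}
\end{equation}

\paragraph{Step 4: Three relations.}
First, (\ref{Gfacts}) gives
\[
\int s_S\dd\pi=n-\varepsilon b-\tr\big(G(S,S)V_S^{-1}\big)=n-\varepsilon b-|S|-\varepsilon b\tr V_S^{-1}.
\]
Averaging and using (\ref{identities}),
\begin{equation}\label{rel1}
(1+\theta)(\psi+\varepsilon b)=n-\kappa-\varepsilon\theta b\phi .
\end{equation}

Second, $A_S=U_S-\tau I+\varepsilon\ell C$, so that $\kappa=p-\tau\,\partial_\tau\log Q+\varepsilon\ell\phi$. For large $N$, $Q_N$ is positive on the segment from $(\tau,0,0)$ to $(\tau,-\varepsilon\ell,-\varepsilon b)$. By Lemma \ref{segment}, this segment is above the roots of $Q_N$. By (F4) and a passage to the limit, $\partial_\tau\log Q$ is at least as large at $\varepsilon$ as at $0$. At $\varepsilon=0$ the weights $D_S$ are non-negative and vanish for $|S|>n$, and
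\[
p-\tau\,\partial_\tau\log Q=\langle\tr A_S(A_S+\tau I)^{-1}\rangle .
\]
The diagonal entries of $A_S$ are $|S|\lambda_j$. So for $|S|\le n$, its eigenvalues after the first $m$ sum to at most $nT_m$, and the trace above is at most $m+nT_m/\tau=\mu$. Hence
\begin{equation}\label{rel2}
\kappa\le\mu+\varepsilon\ell\phi .
\end{equation}

Third, append $x$ to $u_1,\ldots,u_N$ in the definition of $F$, and leave its two variables $y,t$ untouched in (\ref{operator}). At the present real values of $\tau,\zeta,z$, the result is a real stable polynomial which is affine in each of $y$ and $t$. As $N\to\infty$, it converges to
\[
Q\,\big\langle(1+ya_S(x))(s_S(x)+t)\big\rangle=Q\,\big(\psi+y\kappa/\theta+t+yt\phi\big).
\]
By (F2),
\begin{equation}\label{rel3}
\kappa\ge\theta\psi\phi .
\end{equation}

\paragraph{Step 5: $Q$ does not vanish.}
Let $q=\theta/(1+\theta)$ and $c=\ell+\theta b$. By the choice of $\theta$, $c/q=(\sqrt\ell+\sqrt b)^2$. Relations (\ref{rel1}) and (\ref{rel2}) give
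\[
\theta\psi\ge q(n-\mu-\varepsilon c\phi)-\varepsilon\theta b .
\]
If $\phi\ge0$, multiply by $\phi$ and apply (\ref{rel3}) and (\ref{rel2}) to obtain
\begin{equation}\label{quadratic}
(\mu+\varepsilon c\phi)(1+q\phi)\ge nq\phi .
\end{equation}
Now let $\phi_*=\sqrt{\mu/(cq)}>0$. By (\ref{condition}),
\[
\frac{(\mu+c\phi_*)(1+q\phi_*)}{q\phi_*}=\big(\sqrt\mu+\sqrt{c/q}\big)^2<n .
\]
So $\phi_*$ violates (\ref{quadratic}) for every $\varepsilon\le1$, and $\phi$ never equals $\phi_*$. At $\varepsilon=0$ we have $\phi\ge0$, and (\ref{quadratic}) reads $\phi\le\mu/(q(n-\mu))$. Since $\phi_*$ violates this, $\phi<\phi_*$ at $\varepsilon=0$. By continuity, $\phi<\phi_*$ for as long as $Q$ stays positive. Then by (\ref{identities}),
\[
\frac{\rm d}{{\rm d}\varepsilon}\log Q(\tau,-\varepsilon\ell,-\varepsilon b)=-\ell\phi-b\theta(1+\phi)\ge-c\phi_*-b\theta .
\]
This rules out a first zero, so $Q$ is positive for all $\varepsilon\in[0,1]$.

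\paragraph{Step 6: Selecting the design.}
Fix $N$ so large that $Q_N$ is positive on the whole segment. By Lemma \ref{segment}, $Q_N(\tau+\xi,-\ell,\xi-b)>0$ for all $\xi\ge0$. Decide on the membership of $1,\ldots,N$ in turn. Each decision splits the current sum into two polynomials in $\xi$, both positive for large $\xi$. A non-negative combination of the two arises by changing the two non-negative coefficients in one factor of (\ref{operator}), so it has only real roots. Applying Lemma \ref{choice} $N$ times gives a set $S$ with
\[
\det\big((\tau+\xi)I-\ell C+A_S\big)\;\E\det\big((\xi-b)I+G(S,S)\big)>0\qquad\text{for all }\xi\ge0 .
\]
Neither factor vanishes on $[0,\infty)$. The first factor gives $\ell C\preceq A_S+\tau I$, which is (\ref{sampling}) on the span of $\chi_1,\ldots,\chi_p$. The second factor would vanish at $\xi=b$ if $|S|>n$, so $|S|\le n$.

For a unit vector $w$, consider the real stable polynomial
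\[
R(z,t)=\E\det\big(zI+t(I-ww^*)+G(S,S)\big).
\]
The point $(1,0)$ is above its roots, and $R(z,0)>0$ for $z\ge-b$. By Lemma \ref{segment}, $R(-b,t)>0$ for all $t\ge0$. The degree in $t$ is at most $|S|-1$, and the coefficient of $t^{|S|-1}$ is $w^*\E G(S,S)w-b$, which must then be non-negative. By (\ref{Gfacts}), $\Psi(S,S)\succeq b\beta_0I$. In particular, the points of $S$ are distinct.

If $\Omega$ is finite, retain all the eigenvalues. Otherwise, let $p\to\infty$ along a subsequence on which the lists $S$ have constant length and converge. The eigenvalue bound passes to the limit. So does (\ref{sampling}) for each finite combination of the $\chi_j$, and these are dense in the RKHS. This proves Proposition \ref{tradeoff}.

\paragraph{Step 7: Proof of Theorem \ref{main}.}
Let $\Delta=\eta\sqrt n/3$, so that $\sqrt m+3\Delta=\sqrt n$. Take
\[
\ell=\Delta^2,\qquad b=0.9\Delta^2,\qquad\tau=\frac{9T_m}{\eta(6-5\eta)}\le\frac{9T_m}\eta .
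\]
Then $m+nT_m/\tau=(\sqrt m+\Delta)^2$, so (\ref{condition}) holds. Proposition \ref{tradeoff} gives the stated sampling inequality and $\Lambda(\X)\ge\eta^2T_{n-1}/20$.

If $g$ vanishes on $\X$ and $\|g\|_\HH\le1$, then $\|g\|^2\le\tau/\ell$. Split the expansion of $g$ after $m$ terms and apply the Cauchy--Schwarz inequality to each part. Since $6-5\eta\ge6(1-\eta)$,
\[
|g(x)|\le\sqrt{m\tau/\ell}+\sqrt{T_m}\le\sqrt{T_m/\eta^3}\,\Big(\sqrt{13.5}\sqrt{1-\eta}+\eta\sqrt\eta\Big)\le\sqrt{15T_m/\eta^3}.
\]
By (\ref{mspe}), $M(\X)\le15T_m/\eta^3$. The last claim of the theorem follows from (\ref{benchM}), (\ref{benchL}), and $T_{n-1}\ge T_n$.

\section{Proof of Proposition \ref{general}}\label{proofGeneral}

(a) Let $e=AM_n$. By compactness, some design $\X$ maximizes $\det(\Psi(\X,\X)/e)$ among designs with at most $2n+1$ runs. Let $r=|\X|$ and $K=\Psi(\X,\X)$. Deleting a run cannot increase the objective, so $(K^{-1})_{ii}\le1/e$ and $\tr K^{-1}\le r/e$.

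Suppose $r>n$. Conditioning on a nearly optimal $n$ run design and applying (\ref{kyfan}) shows that the $r-n$ smallest eigenvalues of $K$ sum to at most $rM_n$. By the Cauchy--Schwarz inequality, $(r-n)^2\le r^2M_n/e\le r^2/4$. Thus $r\le2n$ in all cases.

Adding a run is therefore permitted and cannot increase the objective, which means that $M(\X)\le e$. Also $\Lambda(\X)\ge1/\tr K^{-1}\ge e/(2n)$. The same use of (\ref{kyfan}) gives $\Lambda_{2n}\le2M_n$, and (a) follows.

(b) Let $\Omega$ consist of two uncorrelated parts, with unit variance throughout. The first has $n$ points with pairwise correlation $-1/n$. The second has $n'$ points with pairwise correlation $1-1/(4A)$. Observing the first part and one point of the second shows that $M_k\le1/(2A)$ for $k>n$. Designs within the second part show that $\Lambda_{k'}\ge1/(4A)$ for $k'\le n'$.

The covariance matrix of the first part has smallest eigenvalue $1/n$ and inverse $\frac n{n+1}(I+\mathbf{1}\mathbf{1}')$. A design which omits a point of this part therefore has $M(\X)\ge(n+1)/(2n)>AM_k$. A design which contains the whole part has $\Lambda(\X)\le1/n\le4A\Lambda_{k'}/n$.

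\section{Proof of Theorem \ref{local}}\label{proofLocal}

We first reduce $\Omega$ to a list of order $N$ points, and then select from the list with the following lemma. It is an unbalanced version, for two different matrices, of the two-paving theorem of \cite{bcms,lr}. The proof follows the mixed determinant approach of Leake and Ravichandran \cite{lr}.

\begin{lemma}\label{paving}
Let $0<h\le1$, and let $0\preceq A,B\preceq I$ be matrices of the same size with $A_{ii}\le h^2/16$ and $B_{ii}\le1-h$ for all $i$. Then there is an index set $S$ such that
\[
A[S^c]\preceq(1-\gamma)I\quad\text{and}\quad B[S]\preceq(1-\gamma)I,\qquad\gamma=h^2/128 .
\]
\end{lemma}
\begin{proof}
Let $F(y,t)=\det(\diag(y)-A)\det(\diag(t)-B)$ and $F_*=\prod_i(\partial_{y_i}+\partial_{t_i})F$. Then
\[
F_*(z\mathbf{1},z\mathbf{1})=\sum_S\det(zI-A[S^c])\det(zI-B[S]).
\]
By (F1) and Lemma \ref{choice}, used as in Step 6 above, it suffices to show that this sum is positive for $z\ge1-\gamma$.

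We first record a barrier estimate. Let $P$ be real stable of degree two in its $i$th variable, let $x$ be above its roots, and suppose $\Phi^i_P(x)\le\varphi$. We claim that $x^-=x-e_i/(2\varphi)$ is above the roots of $\partial_iP$, and that
\begin{equation}\label{barrier}
\Phi^j_{\partial_iP}(x^-)\le\Phi^j_P(x),\qquad j\ne i .
\end{equation}
For $x'\ge x$ with $x_i'=x_i$, write
\[
P(x'+\xi e_i)=P(x')(1+\alpha_1\xi)(1+\alpha_2\xi),\qquad\alpha_1\ge\alpha_2\ge0 .
\]
Along any other coordinate, $\alpha_1$ and $\alpha_2$ are continuous and piecewise analytic. They are non-increasing, because a root $-1/\alpha_k$ with positive derivative would enter the upper half-plane together with that coordinate. Hence $\alpha_1+\alpha_2\le\varphi$. Also $\alpha_1>0$, since otherwise $\partial_iP$ would vanish on an open set. For $\xi\ge0$,
\[
\partial_iP\big(x'+(\xi-1/(2\varphi))e_i\big)=P(x')\big(\alpha_1+\alpha_2-\alpha_1\alpha_2/\varphi+2\xi\alpha_1\alpha_2\big)>0 .
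\]
At $\xi=0$, the bracket is non-decreasing in each $\alpha_k\in[0,\varphi]$, so it is non-increasing in $x_j'$. Taking logarithmic derivatives gives (\ref{barrier}).

Now let $a=h^2/32$, $b=h/16-a$, and $P(x)=F\big((1+a)\mathbf{1}+x,(1+b)\mathbf{1}+x\big)$. The origin is above the roots of $P$. By convexity, $((1+a)I-A)^{-1}\preceq A/a+I$, and likewise for $B$. Therefore
\[
\Phi^i_P(0)\le\frac{h^2}{16a}+\frac{1-h}b+2\le\frac{16}h-4=:\varphi .
\]
Applying the barrier estimate in each coordinate in turn shows that
\[
F_*\big((1+a+\xi)\mathbf{1},(1+b+\xi)\mathbf{1}\big)>0\qquad\text{for }\xi\ge-1/(2\varphi).
\]
Since $F$ is affine in each variable, $(\partial_{y_i}-\partial_{t_i})F_*=0$. So $F_*$ depends only on $y+t$. It follows that $F_*(z\mathbf{1},z\mathbf{1})>0$ for $z\ge1+h/32-1/(2\varphi)$. Finally, $1/(2\varphi)\ge h/32+h^2/128$.
\end{proof}

\paragraph{Reduction to a list.}
We use repeated halving, as in \cite{nou,dku}. The tool is Corollary 1.6 of \cite{kls}: for any finitely many vectors $r_i$, there are signs with
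\[
\Big\|\sum_i\pm r_ir_i^*\Big\|_2\le4\Big\|\sum_i(r_ir_i^*)^2\Big\|_2^{1/2},
\]
where $\|\cdot\|_2$ is the operator norm. Define
\[
u_x=N^{-1/2}(\CC+tI)^{-1/2}v_x,\qquad w_x=\rho_s(x)^{-1/2}(\CC+sI)^{-1/2}v_x,
\]
and $a_x=(u_x,w_x,N^{-1/2})\in\HH\oplus\HH\oplus\mathbb{R}$. By hypothesis, $\|u_x\|_\HH^2\le2^{-23}$ and $\|w_x\|_\HH=1$. Moreover, each of the three diagonal blocks of $\Sigma=N\int a_xa_x^*\dd\pi$ is at most $I$. So $a_x$ has squared norm at most $3$, and $\Sigma\preceq3I$.

By the law of large numbers in the Hilbert--Schmidt norm, there are a finite list $(x_i)$ and a weight $\omega\le2^{-15}$ with $\|\omega\sum_ia_{x_i}a_{x_i}^*-\Sigma\|_2\le1/4$. While $\omega\le2^{-16}$, choose signs for the vectors $\sqrt\omega\,a_{x_i}$, keep the points with a plus sign, and double $\omega$. As long as the weighted sum has norm at most $4$, such a step changes it by at most $4\sqrt{12\omega}\le14\sqrt\omega$. These changes total at most $14\cdot2^{-8}/(1-2^{-1/2})<1/4$, so the norm does stay below $4$. The process ends with
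\[
2^{-16}<\omega\le2^{-15},\qquad\Big\|\omega\sum_ia_{x_i}a_{x_i}^*-\Sigma\Big\|_2\le\frac12 .
\]
From the three diagonal blocks, the list has at most $2^{17}N$ points,
\[
\omega\sum_iw_{x_i}w_{x_i}^*\preceq2I,\qquad\text{and}\qquad W:=t(\CC+tI)^{-1}+\omega\sum_iu_{x_i}u_{x_i}^*\succeq\tfrac12I .
\]

\paragraph{Selection.}
Let $h=\omega/2$, $A=\big(\omega\langle u_{x_i},W^{-1}u_{x_j}\rangle_\HH\big)$, and $B=I-h\big(\langle w_{x_i},w_{x_j}\rangle_\HH\big)$. Then $0\preceq A,B\preceq I$, $B_{ii}=1-h$, and $A_{ii}\le2^{-22}\omega\le h^2/16$. Lemma \ref{paving} gives a set $S$, with $\gamma\ge2^{-41}=2c$. Let $\X=\{x_i:i\in S\}$.

The bound on $A[S^c]$ says that $\omega\sum_{i\notin S}u_{x_i}u_{x_i}^*\preceq(1-\gamma)W$. So
\[
t(\CC+tI)^{-1}+\omega\sum_{i\in S}u_{x_i}u_{x_i}^*\succeq\gamma W\succeq cI .
\]
Conjugating by $(\CC+tI)^{1/2}$ and using $\omega\le1$ gives
\[
c\big(\|g\|^2+t\|g\|_\HH^2\big)\le t\|g\|_\HH^2+\frac1N\sum_{i\in S}g(x_i)^2,\qquad g\in\HH .
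\]
The bound on $B[S]$ says that the Gram matrix of $(w_{x_i})_{i\in S}$ is at least $(\gamma/h)I\succeq cI$. So for any coefficients $\alpha_i$,
\[
\Big\|\sum_{i\in S}\alpha_iv_{x_i}\Big\|_\HH^2\ge s\Big\|\sum_{i\in S}\alpha_i\rho_s(x_i)^{1/2}w_{x_i}\Big\|_\HH^2\ge cNs\sum_{i\in S}\alpha_i^2 .
\]
Thus the selected points are distinct and $\Lambda(\X)\ge cNs$. The preceding inequality for $g$ then gives (\ref{sampling}). Combined with (\ref{mspe}) and the variational formula for $\rho_t$, it also gives the bound on the MSPE.

\section{Proof of Corollary \ref{level}}\label{proofLevel}

(a) For an $L$-level kernel, $D(t)/L\le\rho_t\le LD(t)$. Take $t=T_m/m$. Then $D(t)\le m+T_m/t=2m$, so $\rho_t\le2Lm$ and $t\rho_t\le2LT_m$. Let $\X$ have $4m$ runs, and let $\Pi$ project onto the span of $\{v_x:x\in\X\}$. Since $\sum_{x\in\X}v_xv_x^*\succeq\Lambda(\X)\Pi$,
\[
8mLT_m\ge\sum_{x\in\X}t\rho_t(x)\ge\Lambda(\X)\tr\big(\Pi\,t(\CC+tI)^{-1}\big)\ge\Lambda(\X)\big(4m-D(t)\big)\ge2m\Lambda(\X).
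\]
This is the first claim.

For the second, let $N=2^{24}Lm$, $k=\lceil2LN\rceil$, and $s=T_k/k$. If $\lambda_k\ge s$, the first $k$ terms of $D(s)$ are each at least $1/2$. If not, the later terms sum to at least $T_k/(2s)$. In both cases $D(s)\ge k/2$, so $\rho_s\ge N$. Theorem \ref{local} gives a design with at most $2^{41}Lm$ runs, $M(\X)\le2LT_m/c$, and $\Lambda(\X)\ge cT_k/(3L)$.

(b) Up to equivalence of norms, the RKHS of a Mat\'ern kernel on the cube is the Sobolev space $H^{\nu+d/2}$ \cite[Chapter 10]{wendland}. That of a product Mat\'ern kernel is therefore the tensor product of $d$ copies of $H^{\nu+1/2}(0,1)$. Embed the cube in the torus $(\mathbb{R}/3\mathbb{Z})^d$, and define $\rho_t^\circ$ by the same supremum as $\rho_t$, using the corresponding periodic space. By translation invariance, $\rho_t^\circ$ does not depend on $x$.

Restriction to the cube is bounded in both the $L_2$ and Sobolev norms, so $\rho_t(x)\gtrsim\rho^\circ_t$. Stein's extension operator \cite[Chapter VI]{stein}, followed by a smooth cutoff, is bounded on $L_2$ and on every Sobolev space of integer order. By interpolation, it is bounded for fractional orders too. In the product case, use the tensor product of the one-dimensional operators. This gives $\rho_t(x)\lesssim\rho_t^\circ$. The constants do not depend on $t$ or $x$, so $L<\infty$.

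The RKHS of the composite kernel consists of the sums $\omega_1g_1+\omega_2g_2$, with squared norm the minimum of $\|g_1\|_{\HH_1}^2+\|g_2\|_{\HH_2}^2$ over such representations. Smooth multipliers are bounded on the spaces above, and $g=\omega_1(\omega_1g)+\omega_2(\omega_2g)$. So this is the same space with an equivalent norm.

(c) The univariate eigenvalues have order $j^{-(2\nu+1)}$. Their ordered $d$-fold products have order $(j^{-1}(\log j)^{d-1})^{2\nu+1}$, so $T_n\asymp e_n$; see \cite{ritter}. Now apply (\ref{benchM}), (a), and (b), noting that $\Lambda_n$ is non-increasing in $n$.

\section{Proof of Theorem \ref{totalThm}}\label{proofTotal}

The emulator and the rounding model are unchanged by rescaling the kernel, so assume $\Psi\preceq\hat\Psi\preceq a\Psi$. Then $\hat\Psi(\cdot,x)=Rv_x$ for an operator with $I\preceq R\preceq aI$ on $\HH$. Let $\hat\alpha=\hat K^{-1}y$, and let $\check f=\hat k(\cdot)'\hat\alpha$ be the emulator with the estimated kernel in exact arithmetic. Put
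\[
Z^2=y'\Psi(\X,\X)^{-1}y=\|\hat f\|_\HH^2,\qquad\text{so that}\qquad\E Z^2=|\X|\le n .
\]
We bound the three terms of $f-\tilde f=(f-\hat f)+(\hat f-\check f)+(\check f-\tilde f)$. The first satisfies $\E\|f-\hat f\|^2\le M(\X)$.

\paragraph{Parameter error.}
Let $w=\sum_i\hat\alpha_iv_{x_i}$, and let $\Pi$ project onto the span of the $v_{x_i}$. Then $\check f=Rw$. Since $\check f$ interpolates $y$, we have $\hat f=\Pi Rw$. Hence $\|w\|_\HH^2\le\langle w,Rw\rangle_\HH=\langle w,\hat f\rangle_\HH$, and $\|w\|_\HH\le Z$. Further,
\[
\check f-\hat f=(I-\Pi)\big(R-\tfrac{a+1}2I\big)w .
\]
This function vanishes on $\X$ and has RKHS norm at most $(a-1)Z/2$. By (\ref{sampling}),
\[
\|\check f-\hat f\|\le\tfrac12(a-1)Z\sqrt{\tau/\ell}.
\]

\paragraph{Numeric error.}
We have $\hat K\succeq\beta I$ and $\delta\|\hat K\|_2\le\delta an\sigma^2=r\beta$. So $\tilde K$ is invertible, and $\beta\|\hat\alpha\|_2^2\le y'\hat K^{-1}y\le Z^2$. Let $\tilde\alpha=\tilde K^{-1}\tilde y$ and
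\[
z=\hat K(\tilde\alpha-\hat\alpha)=\tilde y-y-(\tilde K-\hat K)\tilde\alpha .
\]
Then
\[
\beta\|\tilde\alpha-\hat\alpha\|_2\le\|z\|_2\le r\beta\big(\|\hat\alpha\|_2+\|\tilde\alpha\|_2\big).
\]
Since $r\le1/2$, this gives $\|\tilde\alpha\|_2\le3\|\hat\alpha\|_2$, and then $\|z\|_2\le4r\sqrt\beta\,Z$.

The function $g=\hat k(\cdot)'(\tilde\alpha-\hat\alpha)$ takes the values $z$ on $\X$, and $\|g\|_\HH^2\le az'\hat K^{-1}z\le16ar^2Z^2$. By (\ref{sampling}) and $\beta\le\tau$,
\[
\|g\|^2\le32\,ar^2Z^2\tau/\ell .
\]
The remaining part of $\tilde f-\check f$ is bounded at every $x$ by
\[
|(\tilde k(x)-\hat k(x))'\tilde\alpha|\le3\delta\sqrt n\,a\sigma^2\|\hat\alpha\|_2\le3rZ\sqrt{\beta/n}\le3rZ\sqrt{\tau/\ell}.
\]
So $\|\tilde f-\check f\|\le9rZ\sqrt{a\tau/\ell}$. The theorem follows from the triangle inequality and $\E Z^2\le n$.

\end{document}
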